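# Auditing Braess's Paradox of Generative AI: How Many Surveys Does a Regulator Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI (GenAI) can lower user welfare by draining the forums it competes with. Taitler and Ben-Porat showed how a regulator can detect this from noisy surveys of GenAI's market share, provided that $\beta L<16/7$. Here $\beta$ is the users' sensitivity and $L$ bounds the slope of the forum's network effect. They asked whether this restriction can be lifted. We determine the worst-case cost of lifting it, for a regulator that observes every training decision and lacks only the initial market share. Over a long horizon $T$, no surveys are needed if $\beta L\le4$. If $\beta L>4$, the optimal survey frequency of a deterministic regulator, in the worst case over environments and welfare margins, is asymptotic to $\ln(\beta L/4)/\ln(1/\varepsilon)$ as the survey error $\varepsilon$ tends to zero. A randomized regulator with welfare margin $\delta$, error probability $\eta$ and sufficiently accurate surveys needs only $O(\delta^{-1}\log(1/(\delta\eta)))$ surveys. This order is optimal in the worst case, for small $\delta$ and long horizons, when GenAI can react to past surveys.

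## 1 Introduction

A chatbot that answers questions well draws users away from human forums. Those forums then become less useful, and users may stay with the chatbot even after its answers have gone stale. Taitler and Ben-Porat [1] model this process and show that users can end up worse off than in a world without GenAI, a phenomenon they liken to Braess's paradox.

Consider a regulator that must decide whether this has happened. It knows how users behave and sees when GenAI retrains, but it can learn GenAI's market share only through surveys. Section 5.3 of [1] uses a survey at each training round and shows that the survey error shrinks afterwards if $\beta L<16/7$. The authors suspect that this condition comes from their proof technique, and they leave its removal open.

Strong network effects are what create lock-in, so the excluded regime matters to a regulator. This leads to our question: *how many surveys are needed to tell whether GenAI was socially beneficial, when errors do not shrink?*

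One might expect the answer to be small. The regulator is missing a single number, trajectories never cross, and the verdict is a single bit given in hindsight. For deterministic regulators this expectation is wrong.

**Our contribution.** We ask for a correct verdict whenever average welfare differs from its counterfactual by at least $\delta$. Surveys have additive error at most $\varepsilon$. GenAI may follow any training scheme, knows its market share, and sees past surveys.

**Theorem 1 (Summary).** *Fix $\beta,L>0$ and let the horizon $T$ be sufficiently large.*

1. *If $\beta L\le4$, no surveys are needed.*
2. *If $\beta L>4$, then for every environment and margin, $(1+o(1))\,T\ln(\beta L/4)/\ln(1/\varepsilon)$ equally spaced surveys suffice as $\varepsilon\to0$. For every $\zeta\in(0,1)$ there are an environment and a margin in which, for all small $\varepsilon$, every deterministic regulator needs more than $(1-\zeta)\,T\ln(\beta L/4)/\ln(1/\varepsilon)$ surveys.*
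3. *In every fixed environment, $O(\delta^{-1}\log(1/(\delta\eta)))$ randomly timed surveys give error probability at most $\eta\le1/3$, if $\varepsilon$ is at most a small constant times $\delta$. If $\beta L>4$, there is an environment in which this order is necessary for all small $\delta$ and every $\varepsilon>0$.*

Thus the constant $16/7$ can be raised to $4$ and no further. Above $4$, adaptive timing gives a deterministic regulator no worst-case advantage over a fixed calendar, even in the leading constant. Randomization removes the dependence on $T$ altogether. Both lower bounds hold when GenAI trains at least once every three rounds, so a cap of three or more on the time between trainings does not avoid them.

### 1.1 Related Work

The model and the use of noisy estimates come from [1]. Later work on GenAI and human knowledge studies selective answering [2], cooperation with forums [3], and welfare loss through model collapse [4]. We know of no earlier lower bound on the number of surveys in this model. Part 1 of Theorem 1 is elementary, and its constant is the familiar uniqueness threshold for logit choice with social interactions [5]. Our main results are parts 2 and 3.

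The closest techniques come from adversarial sampling. Ben-Eliezer and Yogev [6] make a random sample unrepresentative through a binary search that branches on whether the last item was sampled. Both of our lower bounds build on that idea, and Theorem 4 uses their search as a subroutine. Alon et al. [7] characterize robust sampling by the Littlestone dimension, which is infinite for thresholds on the line. These works require a sample that represents all thresholds at once. Our regulator faces one unknown trajectory and may use any estimator, and it succeeds with a bounded sample despite the attack. Our estimator takes a step after each disagreement, in the spirit of frugal quantile tracking [8] and of the lazy learner in [7].

The ratio in part 2 has the form of the data-rate theorems of state estimation [9, 10]. Those theorems concern tracking the current state, where one unstable fixed point already forces a positive rate. That argument does not apply to a verdict given in hindsight. Indeed, any scheme known in advance can be audited with $O(1/\delta)$ sufficiently accurate surveys (Proposition 2).

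## 2 Model

**The ecosystem.** We follow [1]. In each round $t\in[T]$, GenAI either trains ($x_t=1$) or does not ($x_t=0$), with $x_1=1$. The *age* $\gamma_t$ is the number of rounds since the latest training, so $\gamma_t=0$ if $x_t=1$. A proportion $p_t$ of the users choose GenAI and receive utility $R^c(\gamma_t)$. The others choose Forum and receive $R^s(p_t)$. With $\sigma(y)=1/(1+e^{-y})$, the proportions and the instantaneous welfare are

$$p_{t+1}=f_{\gamma_t}(p_t),\qquad f_\gamma(p)=\sigma\big(\beta(R^c(\gamma)-R^s(p))\big),$$

$$u_t=p_tR^c(\gamma_t)+(1-p_t)R^s(p_t).$$

For a given scheme, let $p_t(a)$ be the proportion in round $t$ when $p_1=a$. Define the cumulative traffic and the average welfare gain by

$$S_t(a)=\sum_{i=1}^t p_i(a),\qquad W(a)=\frac1T\sum_{t=1}^Tu_t-R^s(0).$$

The scheme is *socially beneficial* if $W(a)\ge0$, and *socially harmful* otherwise.

**Assumptions.** For $\beta,L>0$, a *$(\beta,L)$-environment* is a pair of nonnegative decreasing functions $R^c,R^s$ that satisfy the conditions of [1, Section 5.3] other than the bound on $\beta L$. That is, $R^s$ is differentiable and $L$-Lipschitz, $R^s(1)=0$, and $R^c(t)<R^s(0)<R^c(0)$ for some $t$. We write

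$$\Lambda=\beta L/4,\qquad K=R^c(0)+L.$$

**The regulator.** The regulator knows the environment and $T$. The initial proportion $a$ is fixed in advance and is known to GenAI but not to the regulator. In round $t$, GenAI chooses $x_t$, possibly as a function of $a$ and of past surveys. The regulator sees $x_t$ and decides whether to survey. A survey returns an adversarially chosen $\hat p_t$ with $|\hat p_t-p_t|\le\varepsilon$. After round $T$, the regulator announces "beneficial" or "harmful".

**Definition 1.** Given a margin $\delta>0$, the verdict is *wrong* if it is "harmful" while $W(a)\ge\delta$, or "beneficial" while $W(a)\le-\delta$. A regulator has *budget* $k$ if it takes at most $k$ surveys whatever it observes. It has *error* at most $\eta$ if, for every $a$ and all strategies for the training decisions and survey answers, its verdict is wrong with probability at most $\eta$. A deterministic regulator is *correct* if it is never wrong.

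Any estimate of $W(a)$ with error less than $\delta$ gives a verdict that is not wrong.

## 3 Deterministic Regulators and Periodic Surveys

We begin by bounding how quickly two trajectories can separate.

**Lemma 1.** *For every age $\gamma$ and $p\ge p'$,*

$$0\le f_\gamma(p)-f_\gamma(p')\le\tanh(\Lambda(p-p'))\le\Lambda(p-p').$$

*Moreover, $u_t$ is $K$-Lipschitz in $p_t$. Hence, for every scheme, $p_t(a)$ is nondecreasing in $a$ and*

$$|W(a)-W(a')|\le \frac KT\,|S_T(a)-S_T(a')|.\tag{1}$$

In particular, the contraction in [1, Theorem 4] holds for all $\beta L<4$, with no restriction on $\varepsilon$. It can fail whenever $\beta L>4$ (Appendix A). The lemma yields two simple regulators.

**Proposition 1.** *Fix an environment and $\delta>0$.*

1. *If $\Lambda\le1$ and $T$ is large enough in terms of $K/\delta$, there is a correct deterministic regulator with budget $0$.*
2. *If $\Lambda>1$ and $\varepsilon<\delta/(2K)$, there is a correct deterministic regulator that surveys at equal intervals and has budget at most $1+T\ln\Lambda/\ln(\delta/(2K\varepsilon))$.*

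The second regulator looks wasteful. It never adapts its timing, and it discards each answer when the next one arrives. Nevertheless, its leading constant is optimal.

**Theorem 2.** *Let $\beta L>4$ and $\zeta\in(0,1)$. There are a $(\beta,L)$-environment and constants $\delta,\varepsilon_0,C>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$ and $T\ge C\ln(1/\varepsilon)$, every correct deterministic regulator with margin $\delta$ has budget*

$$k>(1-\zeta)\,\frac{T\ln(\beta L/4)}{\ln(1/\varepsilon)}.$$

*This holds even if consecutive trainings must be at most three rounds apart.*

Larger survey errors only make the task harder, so $\Omega(T)$ surveys are needed for every fixed $\varepsilon>0$.

**Proof sketch of Theorem 2.** We build an environment in which GenAI can switch between an expanding map and a strongly contracting one. It repeatedly tries to push nearby trajectories away from a reference trajectory and bring them back before the next survey. An attempt takes slightly more than $\ln(1/\varepsilon)/\ln\Lambda$ rounds, so a regulator with a smaller budget misses a constant fraction of the attempts.

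The difficulty is that later attempts expand the same trajectories again, so a later survey can expose an earlier deviation. We arrange that each missed attempt hides a deviation deeply enough to survive many surveyed attempts. A ballot-type count shows that linearly many deviations are never exposed. By monotonicity, a single trajectory takes part in all of them. That trajectory is harmful, while the reference trajectory is beneficial. The full proof is in Appendix B. ∎

The lower bound depends on the scheme being revealed one round at a time.

**Proposition 2.** *If GenAI discloses its entire scheme before round 1 and $\varepsilon<\delta/(8K)$, there is a correct deterministic regulator with budget at most $4K/\delta$.*

## 4 Randomized Regulators

### 4.1 A Budget Independent of the Horizon

Averaging randomly timed surveys would take on the order of $\delta^{-2}$ of them. Our regulator instead maintains a guess of the initial proportion. When a survey contradicts the guess, it deliberately overcorrects, measuring the step in cumulative traffic.

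**Algorithm 1** (with survey probability $q$). Set $a_0=0$. In each round $t$:

1. With probability $1-q$, take no survey and set $a_t=a_{t-1}$.
2. Otherwise, survey. Let $\hat g_t$ be the number of least absolute value within distance $\varepsilon$ of $\hat p_t-p_t(a_{t-1})$. Choose $a_t\in[0,1]$ so that $S_t(a_t)$ is as close as possible to $S_t(a_{t-1})+2\hat g_t/q$.

At the end, announce "beneficial" if and only if $W(a_T)\ge0$.

**Theorem 3.** *Fix any environment, $0<\delta\le K$, $0<\eta\le1/3$ and $\varepsilon\le\delta/(4K)$. For every $T$, there is a regulator with error at most $\eta$ and budget*

$$2\left\lceil \frac{40K}{\delta}\ln\frac{K}{\delta\eta}\right\rceil.$$

### 4.2 A Matching Lower Bound

The factor $\ln(1/\delta)$ comes from a union bound in our analysis. The next theorem shows that no regulator can avoid it, even with constant error probability and arbitrarily accurate surveys.

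**Theorem 4.** *Let $\beta L>4$. There are a $(\beta,L)$-environment and $c>0$ such that, for all $\delta\in(0,c)$, $\eta\in(0,1/3]$, $\varepsilon>0$ and $T\ge T_0(\delta,\eta,\varepsilon)$, every regulator with error at most $\eta$ has budget*

$$k\ge\frac c\delta\ln\frac1{\delta\eta}.$$

*This holds even if consecutive trainings must be at most three rounds apart.*

**Proof sketch of Theorem 4.** The initial proportion encodes $m=\Theta(1/\delta)$ random digits, each with $d=\Theta(\log(m/\eta))$ bits. For each digit in turn, GenAI runs the binary search of [6]. If the regulator surveys at most half of the $d$ steps, two values of the digit give identical observations but average welfare at least $4\delta$ apart. With probability about $2^{-d}$, GenAI can stop at a point where these two values are equally likely. It then uses the remaining rounds to place them on opposite sides of the counterfactual. Since GenAI has $m$ chances, the regulator must spend $\Omega(d)$ surveys on a constant fraction of the digits. The full proof is in Appendix C. ∎

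## 5 Discussion and Future Work

Contraction can be guaranteed only up to $\beta L=4$. Beyond that point, a deterministic regulator may have to keep surveying at a fixed frequency, although it lacks only one number. Either randomized timing or advance disclosure of the scheme reduces the cost to a constant.

Our lower bounds are worst-case statements. The environments are constructed for the purpose, their welfare margins are small constants, and the horizon required in Theorem 4 is very large. As in [1, Section 5], the regulator must handle all schemes, including those that do not maximize revenue. We do not know whether the bounds persist for linear $R^s$, for revenue-maximizing schemes, or when trainings are at most two rounds apart.

## A Programmable Transition Functions

Both lower bounds use environments in which the training decisions select between two prescribed maps.

Fix $1<\lambda<\Lambda$ and $\theta\in(0,2)$. Let $\alpha\in(0,1]$ satisfy $\lambda<4\Lambda\,\sigma'(12\alpha)$. This holds for all small $\alpha$, since $\sigma'(0)=1/4$. Put $\pi(\xi)=\sigma(\alpha(5+\xi))$. If $p_t=\pi(2j_t+z_t)$ with $j_t\in\{0,1,2,3\}$ and $z_t\in[0,1]$, we call $j_t$ the *level* and $z_t$ the *offset*. Let

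$$(\nu_0,\nu_1,\nu_2)=(1,-1,-2),\qquad w_t=\frac\beta\alpha\big(u_t-R^s(0)\big).$$

**Lemma 2.** *Let $\varphi_0,\varphi_1$ be $C^1$ bijections of $[0,1]$ with $0<\varphi_i'\le\lambda$. There is a $(\beta,L)$-environment, with strictly decreasing $R^c$ and $R^s$, in which the following holds. If $p_t$ has level $j_t$ and offset $z_t$, $\gamma_t\le2$, and $j_t+\nu_{\gamma_t}\in\{0,1,2,3\}$, then*

$$j_{t+1}=j_t+\nu_{\gamma_t},\qquad z_{t+1}=\varphi_{\lfloor j_t/2\rfloor}(z_t),\tag{2}$$

$$w_t=3+\theta+2\nu_{\gamma_t}-(1-p_t)(5+2j_{t+1}+z_{t+1}),\tag{3}$$

$$\left|w_t-\left(\theta-\tfrac12z_{t+1}+b_t\right)\right|\le36\alpha,\quad\text{where } b_t=\left(\tfrac12-j_t\right)+(j_{t+1}-j_t).\tag{4}$$

**Proof of Lemma 2.** We use an elementary fact. On any compact interval, there is a continuous function with values in $(0,C]$ that has prescribed endpoint values in $(0,C]$ and a prescribed mean in $(0,C)$.

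Define $H(2j+z)=2j+\varphi_{\lfloor j/2\rfloor}(z)$. On the gaps $[1,2]$, $[3,4]$ and $[5,6]$, the required mean slope is $1<\lambda$. Hence $H$ extends to a $C^1$ function on $[0,7]$ with $0<H'\le\lambda$.

Define $G$ on $[\pi(0),\pi(7)]$ by $G(\pi(\xi))=\alpha(2-\theta+H(\xi))$. Then

$$0<G'(\pi(\xi))=\frac{H'(\xi)}{\sigma'(\alpha(5+\xi))}\le\frac{\lambda}{\sigma'(12\alpha)}<\beta L.$$

Since $0<G(\pi(0))/\pi(0)<4\alpha<\beta L$, we can extend $G$ to a $C^1$ function on $[0,1]$ with $G(0)=0$ and $0<G'\le\beta L$.

For $\gamma\le2$, let $c_\gamma=\alpha(3+\theta+2\nu_\gamma)$, and set

$$R^s(p)=\frac{G(1)-G(p)}\beta,\qquad R^c(\gamma)=\frac{G(1)+c_\gamma}\beta.$$

For $\gamma>2$, set $R^c(\gamma)=2^{2-\gamma}R^c(2)$. We have $R^c(2)>0$ because $G(1)>7\alpha$ and $c_2>-\alpha$. Also $c_0>0$ and $R^c(\gamma)\to0$. So all the assumptions of Section 2 hold.

The log-odds of $p_{t+1}$ equal $c_{\gamma_t}+G(p_t)=\alpha(5+2\nu_{\gamma_t}+H(2j_t+z_t))$, which gives (2). Next,

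$$\beta(u_t-R^s(0))=p_tc_{\gamma_t}-(1-p_t)G(p_t)=c_{\gamma_t}-(1-p_t)\big(c_{\gamma_t}+G(p_t)\big),$$

which gives (3). Finally, $|p_t-\frac12|\le3\alpha$ and $5+2j_{t+1}+z_{t+1}\le12$. Replacing $1-p_t$ by $\frac12$ in (3) gives (4). ∎

Our schemes start at level 0 and concatenate the following patterns. Each pattern begins with a training, so consecutive trainings are at most three rounds apart.

| Starting level | Decisions | Levels visited | Map on the offset |
|---|---|---|---|
| 0 | $(1,0)$ | $0\to1\to0$ | $\varphi_0^2$ |
| 0 | $(1,1)$ | $0\to1\to2$ | $\varphi_0^2$ |
| 2 | $(1,0)$ | $2\to3\to2$ | $\varphi_1^2$ |
| 2 | $(1,0,0)$ | $2\to3\to2\to0$ | $\varphi_1^3$ |

For even $n_0\ge2$ and odd $n_1\ge3$, these patterns form an *$(n_0,n_1)$-loop*. It starts and ends at level 0, and applies $\varphi_0$ for $n_0$ rounds and then $\varphi_1$ for $n_1$ rounds.

The levels depend only on the scheme. Since $\pi'\le1/4$, two offsets within $\varepsilon$ of each other give proportions within $\varepsilon$ of each other.

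**Remark.** Suppose $\varphi_0'(0)=\lambda$. Then the decisions $(1,0)$ fix the proportion $\pi(0)$ with derivative $\lambda^2>1$. So the contraction in [1, Theorem 4] can fail for every $\beta L>4$, however small $\varepsilon$ is.

## B Proofs Omitted from Section 3

**Proof of Lemma 1.** The map $f_\gamma$ is nondecreasing because $R^s$ is decreasing. The function $\sigma'$ is even and decreasing on $[0,\infty)$. Therefore, for $h\ge0$,

$$\sigma(y+h)-\sigma(y)\le\sigma(h/2)-\sigma(-h/2)=\tanh(h/4).$$

Apply this with $h=\beta(R^s(p')-R^s(p))\le4\Lambda(p-p')$.

The derivative of $u_t$ in $p_t$ is $R^c(\gamma_t)-R^s(p_t)+(1-p_t)(R^s)'(p_t)$. Both utilities lie in $[0,R^c(0)]$, so its absolute value is at most $K$. The differences $p_t(a)-p_t(a')$ all have the same sign, and (1) follows. ∎

**Proof of Proposition 1.** If $\Lambda\le1$, then $p_t(1)-p_t(0)$ is at most the $(t-1)$-th iterate of $\tanh$ at $1$. These iterates tend to zero, and so do their averages. By (1), $|W(a)-W(0)|<\delta$ for every $a$ and every scheme once $T$ is large.

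If $\Lambda>1$, survey every $N=1+\lfloor\ln(\delta/(2K\varepsilon))/\ln\Lambda\rfloor$ rounds, starting in round 1. Project each answer onto $[0,1]$ and simulate the dynamics from it until the next survey. Every proportion is estimated within $\varepsilon\Lambda^{N-1}\le\delta/(2K)$, so $W(a)$ is estimated within $\delta/2$. ∎

**Proof of Theorem 2.** Choose $s\in(0,1/10)$ and $\lambda\in(1,\Lambda)$ with $(1-6s)\ln\lambda>(1-\zeta)\ln\Lambda$. Put

$$n=\lceil\ln(1/\varepsilon)/\ln\lambda\rceil,\qquad\bar\varepsilon=\lambda^{-n}\le\varepsilon.$$

It suffices to show that, for large $n$ and $T\ge n/s$, no deterministic regulator with budget $k\le(1-6s)T/n$ is correct. Implied constants below are independent of $n$ and $T$.

**Step 1: The environment.** Let

$$\rho=s/200,\qquad M=\lceil1/s\rceil,\qquad J=6(M+1)/(\rho s).$$

Obtain a concave $C^1$ map $\varphi_0$ by rounding the corner of $\min\{\lambda z,\ 1-\lambda^{-\rho}(1-z)\}$. Obtain a convex $C^1$ map $\varphi_1$ by rounding the corner of $\max\{\lambda^{-J}z,\ 1-\lambda(1-z)\}$. Both maps remain linear near $0$ and near $1$, have no interior fixed point, and have slopes in $(0,\lambda]$. They satisfy

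$$z\le\varphi_0(z)\le\lambda z,\qquad\lambda^{-J}z\le\varphi_1(z)\le z.\tag{5}$$

The orbits of $\frac12$ reach the linear parts in finitely many steps. Hence, up to constant factors, for all $i\ge0$,

$$\varphi_0^{-i}(\tfrac12)\asymp\lambda^{-i},\quad 1-\varphi_0^{i}(\tfrac12)\asymp\lambda^{-\rho i},\quad 1-\varphi_1^{-i}(\tfrac12)\asymp\lambda^{-i},\quad\varphi_1^{i}(\tfrac12)\asymp\lambda^{-Ji}.\tag{6}$$

Apply Lemma 2 with $\theta=s^2/8$ and with $\alpha$ small enough that $36\alpha\le s^2/80$. Set $\delta=\alpha s^2/(16\beta)$. Neither the environment nor $\delta$ depends on $\varepsilon$ or $T$.

**Step 2: The scheme and the answers.** Choose an even $n_0=(1+2s)n+O(1)$ and an odd $n_1=\frac32\rho sn+O(1)$. For large $n$,

$$n_0+n_1\le(1+3s)n,\qquad n_1/n_0\le2\rho s.$$

GenAI makes consecutive *attempts* to run an $(n_0,n_1)$-loop. If a survey occurs during an attempt, GenAI finishes the current pattern, plays $(1,0,0)$ if it is then at level 2, and starts a new attempt. This takes at most four rounds after the surveyed one. Every attempt applies $\varphi_0$ at most $n_0$ times and $\varphi_1$ at most $n_1$ times. An attempt that applies $\varphi_1$ at all has first applied $\varphi_0$ exactly $n_0$ times.

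An attempt is *caught* if it contains a survey or is the last attempt, which the horizon may truncate. Otherwise it is *missed*.

Every survey is answered with $\pi(2j_t)$. Since the regulator is deterministic, this defines one fixed scheme and one fixed list of answers. Call an initial offset *consistent* with a survey if its trajectory has $z_t\le\bar\varepsilon$ in that round. The answer is then valid for that trajectory. The initial offset $0$ is consistent with all surveys.

**Step 3: The effect of one attempt.** Say that an offset $z$ has *depth at least $d$* if $z\le\bar\varepsilon\lambda^{-dn_0}$. Let

$$z_*=\varphi_0^{-(n_0-\lceil sn\rceil)}(\tfrac12)\asymp\lambda^{-(1+s)n}.$$

For large $n$ we have $z_*\le\lambda^{-5J}\bar\varepsilon$, and the following three properties hold.

**(a)** *In a full loop started at an offset of at least $\lambda^{-5J}\bar\varepsilon$, the offset is at least $\frac12$ from the start of round $n_0-1$ of the loop through its end.*

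By (6), the offset passes $\frac12$ within $n+O(1)$ rounds. After $n_0$ rounds, it satisfies $1-z=O(\lambda^{-2\rho sn})$. Each application of $\varphi_1$ multiplies $1-z$ by at most $\lambda$, so $1-z$ remains $O(\lambda^{-\rho sn/2})$.

**(b)** *A full loop started at $z_*$ has at least $sn$ rounds with $z_{t+1}\ge\frac12$, and it ends at depth at least $M$.*

The first claim follows from the definition of $z_*$. After $n_0$ rounds, $1-z\asymp\lambda^{-\rho sn}$. By (6), the offset falls below $\frac12$ within $\rho sn+O(1)$ further rounds. At least $\rho sn/2-O(1)$ rounds remain, so the final offset is $O(\lambda^{-3(M+1)n})$. This is at most $\lambda^{-n-Mn_0}$ for large $n$.

**(c)** *If an attempt starts at depth at least $d\ge1$, the offset is at most $\bar\varepsilon$ throughout it. The final depth is at least $d-1$, and it is at least $d+M$ if the attempt is missed.*

The first two claims follow from (5). For the last one, $\varphi_1$ multiplies by $\lambda^{-J}$ on $[0,\bar\varepsilon]$ when $n$ is large, and $Jn_1\ge(M+1)n_0$.

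**Step 4: Every attempt can start a new deviation.** Let $h_t$ be the largest offset in round $t$ among the trajectories consistent with all earlier surveys. Then $h_1=1$. If $\varphi$ is the map applied in round $t$, then $h_{t+1}=\varphi(\min\{h_t,\bar\varepsilon\})$ when there is a survey, and $h_{t+1}=\varphi(h_t)$ otherwise.

We claim that $h_t\ge\lambda^{-5J}\bar\varepsilon$ at the start of every attempt. Assume this for an attempt other than the last, and consider three cases.

- If the attempt is missed, it ends with $h\ge\frac12$ by (a).
- If it never applies $\varphi_1$, the bound is preserved because $\varphi_0(z)\ge z$.
- Otherwise, its first survey comes in round $n_0-1$ of the attempt or later, when $h\ge\frac12\ge\bar\varepsilon$ by (a). At most five maps are applied from that round on. By (5), the attempt ends with $h\ge\lambda^{-5J}\bar\varepsilon$.

This proves the claim. By continuity and monotonicity, for each attempt there is a trajectory that is consistent with all earlier surveys and starts the attempt exactly at $z_*$.

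**Step 5: Many deviations are never exposed.** Give score $M$ to each missed attempt and score $-1$ to each caught one. Call attempt $i$ *safe* if the total score of attempts $i,\dots,i'$ is positive for every $i'\ge i$. A safe attempt is necessarily missed.

Fix a safe attempt $i$ and take its trajectory from Step 4. By (b), (c) and induction, the depth of this trajectory after attempt $i'$ is at least the total score of $i,\dots,i'$, which is a positive integer. By (c), its offset is at most $\bar\varepsilon$ throughout all attempts after $i$. So it is consistent with *all* surveys.

We now count the safe attempts. Let $A$ be the number of attempts and $Z_i$ the total score of the first $i$ attempts. Put $\mu_i=\min_{i\le i'\le A}Z_{i'}$, so that $\mu_0\le0$ and $\mu_A=Z_A$. If $\mu_i>\mu_{i-1}$, then $\mu_{i-1}=Z_{i-1}<\mu_i$. In that case attempt $i$ is safe, and $\mu_i-\mu_{i-1}\le Z_i-Z_{i-1}\le M$. Hence there are at least $Z_A/M$ safe attempts.

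We have $A\ge T/(n_0+n_1)\ge(1-3s)T/n$, and at most $k+1\le(1-5s)T/n$ attempts are caught. Therefore

$$\frac{Z_A}M\ge A-(1+s)(k+1)\ge\frac{sT}n.$$

Among the trajectories of the safe attempts, take the one with the largest initial offset, and denote it by $z^\dagger$. It is consistent with all surveys and lies above all the others. By (b),

$$\sum_{t=1}^Tz^\dagger_{t+1}\ge\frac{sT}n\cdot\frac{sn}2=\frac{s^2T}2.\tag{7}$$

**Step 6: Opposite verdicts.** At most $Tn_1/n_0\le2\rho sT$ rounds are at levels 2 and 3. The other rounds come in pairs at levels 0 and 1, except possibly the last round. The terms $j_{t+1}-j_t$ telescope, so $|\sum_tb_t|\le5\rho sT+4$. By (4), for large $n$, every trajectory satisfies

$$\left|\frac1T\sum_tw_t-\theta+\frac1{2T}\sum_tz_{t+1}\right|\le36\alpha+5\rho s+\frac4T\le\frac{s^2}{16}.$$

For the initial offset $0$, the mean of $w_t$ is thus at least $s^2/16$, so $W\ge\delta$. For $z^\dagger$, (7) shows that the mean is at most $s^2/8-s^2/4+s^2/16=-s^2/16$, so $W\le-\delta$. The regulator sees the same scheme and the same answers in both cases, so it is wrong in one of them. ∎

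**Proof of Proposition 2.** Put $r=\delta/(4K)>2\varepsilon$. The function $S_T$ is continuous and strictly increasing, with values in $[0,T]$. Choose $0=a_0<\dots<a_N$ with $S_T(a_i)=S_T(0)+irT$ and $N$ maximal. Then $N\le1/r$.

For each $i\in[N]$, some round $t$ satisfies $p_t(a_i)-p_t(a_{i-1})\ge r$. Survey one such round for each $i$. By monotonicity, two initial proportions that both fit all the answers cannot enclose any interval $[a_{i-1},a_i]$. Their values of $S_T$ therefore differ by less than $2rT$. By (1), any initial proportion that fits the answers gives $W$ within $\delta/2$. ∎

## C Proofs Omitted from Section 4

**Proof of Theorem 3.** Let $\ell=\ln(K/(\delta\eta))\ge1$ and $k=\lceil40K\ell/\delta\rceil$. If $T\le k$, survey every round. Otherwise, run Algorithm 1 with $q=k/T$. We first analyze it without a limit on the number of surveys.

**Step 1: A recursion for the error.** Let $a$ be the true initial proportion, and let $B_t$ indicate a survey in round $t$. Put

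$$D_t=|S_t(a)-S_t(a_t)|,\qquad g_t=p_t(a)-p_t(a_{t-1}),\qquad y_t=\max\{|g_t|-2\varepsilon,0\},$$

with $D_0=0$. The number $y_t\in[0,1]$ is determined before $B_t$ is drawn. Trajectories do not cross, so

$$|S_t(a)-S_t(a_{t-1})|=D_{t-1}+|g_t|.$$

In a surveyed round, $g_t$ belongs to the interval of length $2\varepsilon$ from which $\hat g_t$ is chosen. Hence $\hat g_t$ lies between $0$ and $g_t$, and $|\hat g_t|\ge y_t$. The update therefore moves toward $S_t(a)$ by an amount between $2y_t/q$ and $2/q$. Any overshoot is at most $2/q$, and projecting onto the range of $S_t$ does not increase the error. With $X_t=y_t(1-2B_t/q)$, we obtain

$$D_t\le\max\{D_{t-1}+2\varepsilon+X_t,\ 2/q\}.$$

Unrolling this recursion gives

$$D_T\le\frac2q+2\varepsilon T+\max_{0\le\tau\le T}\sum_{t>\tau}X_t.$$

**Step 2: Concentration.** Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$\mathbb E\big[e^{qX_t/2}\mid\text{past}\big]=e^{qy_t/2}\big(1-q(1-e^{-y_t})\big)\le1.$$

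Let $v=\ln(2k/\eta)$. By Markov's inequality, for each fixed $\tau$, the sum $\sum_{t>\tau}X_t$ exceeds $2v/q$ with probability at most $\eta/(2k)$.

Take a union bound over $\tau=\lfloor iT/k\rfloor$ for $0\le i<k$. Any other $\tau$ can be rounded up to one of these points, or to $T$, by dropping at most $1/q$ terms, each of which is at most $1$. So, with probability at least $1-\eta/2$,

$$\frac{D_T}T\le2\varepsilon+\frac{3+2v}k.$$

We have $v\le\ln82+\ell+\ln\ell\le5.5\ell$, so $(3+2v)/k\le0.35\,\delta/K$. By (1), $|W(a)-W(a_T)|\le0.85\,\delta$.

Finally, a Chernoff bound shows that more than $2k$ surveys are requested with probability at most $e^{-k/3}\le\eta/2$. The regulator refuses any further surveys in that event, so its total error is at most $\eta$. ∎

**Proof of Theorem 4.** We construct a distribution over initial proportions, together with a randomized strategy for GenAI, that defeats every deterministic regulator with a small budget. Averaging over the regulator's coins then gives the theorem.

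**Step 1: The environment.** Fix $\lambda\in(1,\Lambda)$, and let

$$\varphi_0(z)=\frac{\lambda z}{1+(\lambda-1)z},\qquad\varphi_1=\varphi_0^{-1}.$$

Both maps have slopes in $[1/\lambda,\lambda]$. Call $\log_\lambda(z/(1-z))$ the *height* of $z$. Then $\varphi_0$ adds $1$ to the height and $\varphi_1$ subtracts $1$.

Apply Lemma 2 with $\theta=7/6$ and with $\alpha$ small enough that $36\alpha\le1/20$ and $12\alpha<1/\lambda$. In our patterns $b_t\in[-\frac72,\frac32]$, so (4) gives $|w_t|\le3$. By (3),

$$\frac{\partial w_t}{\partial z_t}\le(1-p_t)\left(12\alpha-\frac1\lambda\right)<0.\tag{8}$$

Thus a larger initial offset gives lower welfare in every round.

Put

$$\delta'=\frac{\beta\delta}\alpha,\quad m=\left\lfloor\frac1{2400\,\delta'}\right\rfloor,\quad d=\left\lfloor\log_2\frac m{10\eta}\right\rfloor,\quad N=2^d,\quad k=\left\lfloor\frac{md}{40}\right\rfloor.$$

For small $\delta$, we have $d\ge1$ and $k=\Omega(\delta^{-1}\ln(1/(\delta\eta)))$, uniformly in $\eta\le1/3$. We show that budget $k$ is insufficient. Fix a deterministic regulator with this budget.

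**Step 2: Candidates and cuts.** Let $R=\lceil27m2^k/\eta\rceil$. A *candidate* is a string $(\omega_1,\chi_1,\dots,\omega_m,\chi_m)$ with $\omega_r\in\{0,\dots,N-1\}$ and $\chi_r\in[R]$. Number the candidates $0,\dots,Q-1$ in lexicographic order. An *$r$-group* consists of all candidates with given values of the first $2r$ entries.

The true candidate has independent entries. Each $\chi_r$ is uniform. Each $\omega_r$ is $0$ with probability $\frac12$ and is otherwise uniform on $\{1,\dots,N-1\}$. The entries $\chi_r$ serve only to keep early surveys from revealing later entries.

Choose an integer $B$ with $\lambda^{4-B}\le\min\{\varepsilon,1/20\}$. In a given round, a candidate is *low* if its height is at most $4-B$, and *high* if its height is at least $B-4$. Its offset is then within $\min\{\varepsilon,1/20\}$ of $0$ or of $1$, respectively.

Say that the *cut is at $v$* if the level is 0 and each candidate $i$ has height $(2i+1-2v)B$. We assign initial proportions to the candidates so that the cut starts at $Q$. Consecutive heights are always $2B$ apart, so in any round at most one candidate is neither low nor high. Consequently, for each $r$, all $r$-groups but at most one are entirely low or entirely high. We call the remaining group, if there is one, *exceptional*.

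A $(4,3)$-loop raises all heights by $1$, and a $(2,3)$-loop lowers them by $1$. GenAI can therefore move the cut between $Q$ and any $v\in\{0,\dots,Q\}$ in at most $14BQ$ rounds. All candidates $i<v$ stay low during such a move.

A *wait* is a $(4,3)$-loop followed by a $(2,3)$-loop. It lasts 12 rounds, restores the state, and has $\sum b_t=-11$. During a wait with the cut at $v$, the candidates $i<v$ are low and all others are high.

**Step 3: GenAI's strategy.** GenAI plays up to $m$ *epochs*. In epoch $r$, let $v_y$ be the first candidate that agrees with the true one in its first $2r-2$ entries and has $\omega_r=y$. A *test at $y$* moves the cut from $Q$ to $v_y$, performs $h=\lceil2\delta'T/d\rceil$ waits, and moves the cut back to $Q$.

An epoch consists of $d$ tests, chosen by the binary search of [6]. Start with the integer interval $[l,l')=[0,N)$ and test at $y=(l+l')/2$. If a survey occurs during the test, set $l'=y$, and otherwise set $l=y$. After $d$ tests, a single integer $y^*$ remains. Every surveyed test had $y>y^*$, and every unsurveyed test had $1\le y\le y^*$.

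If at most $d/2$ tests were surveyed, then $y^*\ge1$. In that case, GenAI *stops* if one of the following holds:

- $\omega_r=y^*$;
- $\omega_r=0$ and an independent coin with success probability $1/(N-1)$ succeeds.

In all other cases it proceeds to the next epoch. If it never stops, it fills the remaining rounds with waits. For large $T$, all the epochs together last at most $md(12h+28BQ)\le T/50$ rounds.

**Step 4: After stopping.** GenAI performs some number of waits, then plays $(1,1)$, and then repeats $(1,0)$ until the horizon. All candidates are low in these rounds. The number of waits is chosen so that candidate $v_1-1$ satisfies

$$\delta'T\le\sum_{t=1}^Tw_t\le2\delta'T.\tag{9}$$

To see that this is possible for large $T$, note that the epochs contribute at most $3T/50$ in absolute value. By (4), a low candidate has mean $w_t$ at least $\frac76-\frac{11}{12}-\frac1{40}-\frac1{20}>\frac16$ over a wait. Its mean over the final repeated pattern is at most $\frac76-2+\frac1{20}<-\frac34$. So the total is negative with no waits, and it exceeds $T/10\ge2\delta'T$ if waits fill the horizon. Inserting one wait adds 12 terms and removes the last 12, so it changes the total by at most $72\le\delta'T$. Hence some number of waits satisfies (9), and GenAI uses the least such number. This choice depends only on the first $2r-2$ entries and on the scheme so far.

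If GenAI stopped with $\omega_r=0$, the true candidate is at most $v_1-1$. By (8) and (9), $W\ge\delta$.

If it stopped with $\omega_r=y^*$, consider the waits of the unsurveyed tests in epoch $r$. They occupy at least $6dh$ rounds, during which the true candidate is high and candidate $v_1-1$ is low. By (4), the true candidate's $w_t$ is smaller by at least $\frac9{20}-\frac1{10}>\frac13$ in each of these rounds. By (8), it is no larger in any other round. Its total is thus at most $2\delta'T-2dh\le-2\delta'T$, so $W\le-\delta$.

**Step 5: The answers.** We first consider an *ideal game*. A survey in epoch $r$ receives the *low answer* $\pi(2j_t)$ if the first candidate of the true $r$-group is low, and the answer $\pi(2j_t+1)$ otherwise. Every survey after the epochs receives the low answer. These answers are valid unless a survey in some epoch $r$ occurs while the true $r$-group is exceptional. Call that event a *hit*.

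Let $\mathcal F_{r-1}$ consist of the first $2r-2$ entries and GenAI's earlier coins. In the ideal game, it determines the play before epoch $r$ and is independent of $(\omega_r,\chi_r)$. Given $\mathcal F_{r-1}$, the play within epoch $r$ is determined by at most $k$ binary answers. The resulting decision tree has fewer than $2^k$ survey nodes, and each node has at most one exceptional $r$-group. Any given $r$-group is the true one with conditional probability at most $1/R$. Therefore

$$\Pr[\text{hit}]\le m2^k/R\le\eta/27.$$

In the real game, we give the ideal answers before the first hit and exact answers from the first hit onward. All real answers are valid, and the two games coincide unless there is a hit.

**Step 6: The error in the ideal game.** Condition on $\mathcal F_{r-1}$ and suppose that epoch $r$ is played. Consider the play of this epoch in which all answers are low, and let $y^*$ be its outcome. This play occurs whenever $\omega_r\le y^*$, because all of its surveyed tests have $y>y^*$. Conversely, GenAI can stop only after this play: stopping requires $\omega_r$ to lie below every surveyed test, and then all answers are low.

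Call the epoch *cheap* if at most $d/2$ tests are surveyed in this play, and *costly* otherwise. This classification is determined by $\mathcal F_{r-1}$.

A costly epoch uses more than $d/2$ surveys when $\omega_r=0$, which has probability $\frac12$. So the expected number of costly epochs played is at most $4k/d\le m/10$.

In a cheap epoch, each of the two ways of stopping has probability $1/(2(N-1))$. They give the regulator identical observations through round $T$, and by Step 4 they require opposite verdicts. Thus, if $P$ is the probability of stopping, the error probability is at least $P/2$.

The expected number of epochs played is at least $m(1-P)$. Hence

$$P=\frac{\mathbb E[\text{number of cheap epochs played}]}{N-1}\ge\frac{m(1-P)-m/10}{N},$$

which gives $P\ge0.9\,m/(m+N)$. Since $N\le m/(10\eta)$ and $\eta\le1/3$,

$$\frac P2\ge\frac{4.5\,\eta}{1+10\eta}\ge\frac{27}{26}\,\eta.$$

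In the real game, the error probability is therefore at least $\frac{27}{26}\eta-\frac1{27}\eta>\eta$.

The distribution of candidates, GenAI's strategy and the answer rule do not depend on the regulator, so the same bound holds after averaging over a randomized regulator's coins. For some fixed initial proportion and some fixed outcome of GenAI's coins, that regulator is wrong with probability greater than $\eta$. ∎
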